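\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}

\title{Inner couplings that make networked MIMO systems controllable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when the inner coupling of a directed, weighted network of identical multi-input/multi-output (MIMO) linear nodes can be chosen to make the network controllable. The nodes may be uncontrollable, and the coupling matrix is unrestricted. For observable nodes with a nonzero input matrix, we prove that: 1) a suitable coupling exists if and only if the topology is controllable and either the node is controllable or the weighted adjacency matrix is nonsingular, and then almost every coupling is suitable; 2) one coupling serves all such topologies if and only if the normal rank of the node transfer matrix is at least the largest geometric multiplicity of a node eigenvalue; 3) without this rank condition, one coupling makes the distances to uncontrollability of the network and of its topology comparable, uniformly in the network size, provided that the adjacency matrices (and, for uncontrollable nodes, their inverses) obey a given norm bound. For unobservable nodes we give an exact criterion when one node is driven, and show that the general problem is at least as hard as symbolic determinant identity testing. Finally, for a prescribed coupling, it is undecidable whether all unit-weight directed cycles without two consecutive undriven nodes are controllable.
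\end{abstract}

\section{Introduction}

Large systems are often built from copies of one device, only a few of which receive external inputs. When the devices have scalar states, controllability is a property of the weighted graph, and for generic weights it is described by reachability and matchings \cite{Lin,Liu}.

Wang, Chen, Wang and Tang \cite{Wang} showed that nodes with vector states behave differently. They gave an exact criterion for single-input/single-output (SISO) nodes and several necessary conditions for MIMO nodes. Their examples show that controllability does not in general split into a condition on the node and a condition on the topology. They also found that the inner coupling, which specifies how the output of a node enters its neighbours, can turn uncontrollable nodes into a controllable network, and they pointed to the assembly of such networks as a use of the theory.

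Much of the later work takes the inner coupling as given. Algebraic tests for a fixed network appear in \cite{Hao,Trumpf}. Generic edge weights are treated in \cite{Commault} for SISO nodes and in \cite{ZXZ} for relative coupling, and general parameter dependence is treated in \cite{ZZ}. The closest results on design concern multi-agent protocols \cite{Ji,Xue}. In particular, Xue and Roy \cite{Xue} show that, for controllable and observable nodes and diagonalizable network matrices, a protocol can be chosen under which the topology alone decides controllability. A protocol acts through the input matrix of the node, so it can never compensate for an uncontrollable node. To our knowledge, it has not been determined which MIMO nodes can be assembled on which topologies, or whether a design can be kept as the network grows.

This paper answers both questions for observable nodes with a nonzero input matrix. The restriction is natural, because observability is necessary once the number of nodes exceeds the total number of scalar inputs \cite{Wang}. For these nodes we find that: 1) the only obstructions to assembly are an uncontrollable topology, and an uncontrollable node combined with a singular adjacency matrix; 2) one rank inequality on the node decides whether a single coupling works on every unobstructed topology; 3) for norm-bounded adjacency matrices, with bounded inverses if the node is uncontrollable, a single coupling preserves the distance to uncontrollability up to constants that do not depend on the number of nodes. No diagonalizability is assumed. Thus the separation of node and topology, which can fail for a given coupling, is recovered by design, even quantitatively.

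For unobservable nodes we give necessary conditions and sufficient conditions that coincide when one node is driven. We do not close the gap in general, but we show that it contains symbolic determinant identity testing. We also show that the freedom to choose the coupling matters: for a prescribed coupling, no algorithm can verify a simple driver placement rule on all directed cycles.

Section 2 gives the model and two examples. Section 3 contains the results and their proofs, and Section 4 concludes.

\section{Preliminaries and the networked system}

\subsection{Preliminaries}

We write $\sigma(A)$ for the spectrum of $A$ and $\otimes$ for the Kronecker product. ``Almost every'' means outside a proper algebraic subset. By the Popov--Belevitch--Hautus (PBH) test, a pair $(\Phi,\Psi)$ is controllable if and only if
\[
d(\Phi,\Psi)=\min_{s\in\CC}\ \min_{\|\alpha\|=1}\big\|\alpha\,[\,sI-\Phi,\ \Psi\,]\big\|
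\]
is positive, where $\alpha$ ranges over complex row vectors. This number is the distance to the nearest uncontrollable complex pair \cite{Eising}. Matrices of unknowns carry the Frobenius norm, and coefficient matrices carry the spectral norm.

\subsection{The networked system model}

The model of \cite{Wang} is
\begin{equation}\label{model}
\dot x_i=Ax_i+\sum_{j=1}^N\beta_{ij}HCx_j+\delta_iBu_i,\qquad i=1,\dots,N.
\end{equation}
The \emph{node} consists of $A\in\R^{n\times n}$, $B\in\R^{n\times p}$ and $C\in\R^{q\times n}$. The \emph{inner coupling} is $H\in\R^{n\times q}$. The \emph{topology} consists of the real matrix $L=[\beta_{ij}]$ and $\Delta=\diag(\delta_1,\dots,\delta_N)$, where $\delta_i\in\{0,1\}$. Node $i$ is a \emph{driver} if $\delta_i=1$. The state and input matrices of \eqref{model} are
\[
\Phi=I_N\otimes A+L\otimes HC,\qquad \Psi=\Delta\otimes B.
\]
Only the product $HC$ matters, so we discard redundant outputs and assume $\rank C=q\ge1$. As in \cite{Wang}, $N\ge2$ and $\beta_{ii}=0$, although our sufficiency proofs use neither convention.

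Put $\Lambda=L^T$, and arrange the blocks of a left null vector of $[sI-\Phi,\Psi]$ as the rows of $X\in\CC^{N\times n}$. The PBH equations become
\begin{equation}\label{pbh}
X(sI-A)=\Lambda XHC,\qquad \Delta XB=0.
\end{equation}
A real or complex $H$ \emph{passes at $s$} if \eqref{pbh} forces $X=0$. The network is controllable exactly when $H$ passes at every $s\in\CC$.

For the topology, let $m=\rank\Delta$ and $z=N-\rank L$. If $(L,\Delta)$ is controllable, let $\nu$ be its controllability index, the least integer with $\rank[\Delta,L\Delta,\dots,L^{\nu-1}\Delta]=N$. For the node, put $G(s)=C(sI-A)^{-1}B$ and
\[
\mu_s=n-\rank(sI-A),\qquad
f_s=n-\rank\begin{bmatrix}sI-A\\C\end{bmatrix},\qquad
r_s=\rank\begin{bmatrix}sI-A&B\\C&0\end{bmatrix}-(n-f_s).
\]
Let $\mu=\max_s\mu_s$, and let $\rho$ be the normal rank of $G$. The pair $(A,C)$ is observable if and only if every $f_s$ is zero.

We use three spaces of row vectors. Let $W_s$ consist of the $w\in\CC^{1\times n}$ for which $w(sI-A)=\pi_s(w)C$ for some, necessarily unique, $\pi_s(w)\in\CC^{1\times q}$. Let $V_s=\ker\pi_s$, the left eigenspace of $A$, and let $U_s=\{w\in W_s:wB=0\}$. From the definitions,
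\begin{equation}\label{dims}
\dim W_s=q+f_s,\quad \dim V_s=\mu_s,\quad \dim W_s/U_s=r_s,\quad \rank\pi_s=q+f_s-\mu_s.
\end{equation}
The pair $(A,B)$ is controllable if and only if $U_s\cap V_s=0$ for every $s$. Write $h(w)=wH$, and apply $h$ and $\pi_s$ to matrices row by row. Then \eqref{pbh} says that
\begin{equation}\label{local}
\text{all rows of $X$ lie in $W_s$,}\qquad \pi_s(X)=\Lambda h(X),\qquad \text{all driver rows lie in $U_s$.}
\end{equation}
Every linear map $h:W_s\to\CC^{1\times q}$ comes from some complex $H$.

\subsection{Two motivating examples}

\begin{example}\label{ex1}
Take the uncontrollable node $A=0$, $B=[1\ \ 0]^T$, $C=I_2$, and the coupling $H=\left[\begin{smallmatrix}1&0\\1&2\end{smallmatrix}\right]$. On the unit-weight directed cycle with three nodes, $\Phi=L\otimes H$ has six distinct eigenvalues, and the PBH test shows that one driver controls the network. On a directed chain no coupling works, because the first node receives nothing from the others.
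\end{example}

\begin{example}\label{ex2}
Keep this node and coupling, drive node 1 only, and let the nonzero weights be $\beta_{21}=\beta_{32}=1$, $\beta_{12}=7$, $\beta_{13}=-6$. Then $(L,\Delta)$ is controllable and $\sigma(L)=\{1,2,-3\}$. The eigenvalue $2$ of $\Phi$ has two independent eigenvectors, so one scalar input cannot control the network. We shall see that almost every other coupling works on this topology, but that every coupling for this node fails on some controllable topology with nonsingular $L$.
\end{example}

\section{Main results}

\subsection{A general network topology}

The first lemma reduces the design of $H$ to separate problems at the eigenvalues of $A$.

\begin{lemma}\label{reduce}
Suppose that $(L,\Delta)$ is controllable and $G\not\equiv0$. If for each $s\in\sigma(A)$ some complex $H$, possibly depending on $s$, passes at $s$, then \eqref{model} is controllable for almost every real $H$.
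\end{lemma}

\begin{proof}
The pairs $(s,H)\in\CC\times\CC^{n\times q}$ for which $H$ does not pass at $s$ form an algebraic set $\mathcal B$. Every fibre $\mathcal B_s$ is a proper subset of $\CC^{n\times q}$. For $s\in\sigma(A)$ this is the hypothesis, and for other $s$ the coupling $H=0$ passes.

Now let $s\notin\sigma(A)$ and $G(s)\ne0$, which excludes finitely many $s$. With $Y=\pi_s(X)$, the equations become
\begin{equation}\label{gamma}
Y=\Lambda Y\Gamma,\qquad \Delta YG(s)=0,\qquad\text{where }\Gamma=C(sI-A)^{-1}H.
\end{equation}
A nonzero solution requires $\det(I-\lambda\Gamma)=0$ for some nonzero $\lambda\in\sigma(L)$. The determinant is an irreducible polynomial, and $H\mapsto I-\lambda\Gamma$ is a surjective affine map. Hence each such $\lambda$ defines an irreducible hypersurface in $\CC^{n\times q}$.

Each of these hypersurfaces has a point outside $\mathcal B_s$. Choose a row $v$ with $vG(s)\ne0$, a column $u$ with $vu=1$, and $H$ with $\Gamma=uv/\lambda$. Then \eqref{gamma} gives $Y=yv$ with $\Lambda y=\lambda y$ and $\Delta y=0$, so $y=0$.

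Thus $\mathcal B_s$ has codimension at least two for all but finitely many $s$, and codimension at least one for the rest. It follows that $\dim\mathcal B\le nq-1$. The projection of $\mathcal B$ to $\CC^{n\times q}$ therefore lies in the zero set of a nonzero polynomial, and this polynomial cannot vanish on all of $\R^{n\times q}$.
\end{proof}

\begin{theorem}\label{one}
If some $H$ makes \eqref{model} controllable, then
\begin{enumerate}
\item[(i)] $(L,\Delta)$ is controllable and $G\not\equiv0$;
\item[(ii)] $(A,B)$ is controllable or $L$ is nonsingular;
\item[(iii)] $q\ge\mu_s+(\nu-2)f_s$ for all $s\in\sigma(A)$;
\item[(iv)] $mr_s\ge Nf_s+z(\mu_s-f_s)$ for all $s\in\sigma(A)$.
\end{enumerate}
Conversely, almost every $H$ makes \eqref{model} controllable if (i)--(iii) hold and
\begin{enumerate}
\item[(iv$'$)] $r_s\ge\nu f_s+\min\{z,1\}(\mu_s-f_s)$ for all $s\in\sigma(A)$.
\end{enumerate}
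If there is one driver, then (i)--(iv) are necessary and sufficient.
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose that $\Lambda x=\lambda x$ and $w(A+\lambda HC)=sw$, with $x,w\ne0$. Then $X=xw$ solves the first equation in \eqref{pbh}, so $\Delta x\ne0$ and $wB\ne0$. This shows that $(L,\Delta)$ is controllable, as was proved in \cite{Wang}. The case $\lambda=0$ gives (ii). If $G\equiv0$, the reachable subspace $\mathcal R$ of $(A,B)$ lies in $\ker C$. Then $\R^N\otimes\mathcal R$ is a proper $\Phi$-invariant subspace containing $\im\Psi$. This completes (i).

For $\nu=1$, condition (iii) follows from \eqref{dims}. For $\nu\ge2$, consider the following equations in $w_0,\dots,w_{\nu-2}\in W_s$:
\[
\pi_s(w_0)=0,\qquad \pi_s(w_j)=h(w_{j-1})\quad(1\le j\le\nu-2),\qquad h(w_{\nu-2})=0.
\]
There are $(\nu-1)(q+f_s)$ unknowns and at most $(q+f_s-\mu_s)+(\nu-1)q$ independent equations. If (iii) fails, there is a nonzero solution. By the definition of $\nu$, some $x$ has $\Delta\Lambda^jx=0$ for $j\le\nu-2$ and $\Delta\Lambda^{\nu-1}x\ne0$. These relations imply that $x,\Lambda x,\dots,\Lambda^{\nu-2}x$ are independent. Hence $X=\sum_j\Lambda^jx\,w_j$ is a nonzero solution of \eqref{local}, a contradiction.

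For (iv), note that \eqref{local} has $N(q+f_s)$ unknowns. The expression $\pi_s(X)-\Lambda h(X)$ lies in $\CC^N\otimes\im\pi_s+\im\Lambda\otimes\CC^{1\times q}$, a space of dimension $Nq-z(\mu_s-f_s)$. The drivers impose $mr_s$ further equations. Comparing these counts gives (iv).

\emph{Sufficiency.} By Lemma \ref{reduce}, it is enough to fix $s\in\sigma(A)$ and construct a map $h$ for which \eqref{local} forces $X=0$. Choose a basis $v_1,\dots,v_{\mu_s}$ of $V_s$ whose first $g$ members are independent modulo $U_s$ and whose other members lie in $U_s$. If $z>0$, then $g=\mu_s$ by (ii).

For each $i\le f_s$, extend $w_{i,0}=v_i$ to a list $w_{i,0},\dots,w_{i,e_i}$ in $W_s$, where $e_i=\nu-1$ for $i\le g$ and $e_i=\nu$ for $i>g$. This requires $\tau=\nu f_s-\min\{g,f_s\}$ new vectors. We have $\tau\le\dim W_s/V_s$. Indeed, for $g\ge f_s$ this is (iii), and for $g<f_s$ condition (iv$'$) gives $\tau\le r_s-g=\dim W_s/(U_s+V_s)$. By this bound and (iv$'$), a generic choice of the new vectors has both of the following properties:
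\begin{enumerate}
\item[(a)] they are independent modulo $V_s$;
\item[(b)] together with $v_1,\dots,v_{\min\{g,f_s\}}$ if $z=0$, or with all the $v_i$ if $z>0$, they are independent modulo $U_s$.
\end{enumerate}
Add auxiliary vectors to the $v_i$ and the new vectors to obtain a basis of $W_s$. The images under $\pi_s$ of the new and auxiliary vectors form a basis of $\im\pi_s$. By \eqref{dims}, we can complete it to a basis of $\CC^{1\times q}$ with vectors $y_i$, $f_s<i\le\mu_s$. Define
\[
h(w_{i,j})=\pi_s(w_{i,j+1})\quad(j<e_i),\qquad h(v_i)=y_i\quad(i>f_s),
\]
and let $h$ vanish on all other basis vectors.

Expand a solution $X$ of \eqref{local} in this basis, with coefficients in $\CC^N$. The equation $\pi_s(X)=\Lambda h(X)$ gives
\[
X=\sum_{i\le f_s}\sum_{j=0}^{e_i}\Lambda^jx_i\,w_{i,j}+\sum_{i>f_s}x_iv_i,
\qquad \Lambda x_i=0\quad(i>f_s).
\]
For $i>f_s$ we get $x_i=0$. This is immediate if $z=0$. If $z>0$, the driver condition and (b) give $\Delta x_i=0$, and the PBH test for $(L,\Delta)$ applies. For $i\le\min\{g,f_s\}$, the driver condition and (b) give $\Delta\Lambda^jx_i=0$ for $0\le j<\nu$, so $x_i=0$. For $g<i\le f_s$ they give the same equations for $1\le j\le\nu$, so $\Lambda x_i=0$. This last case occurs only when $z=0$, so again $x_i=0$. Hence $X=0$.

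Finally, if $m=1$ and (i) holds, then $\nu=N$ and $z\le1$, so (iv) and (iv$'$) coincide.
\end{proof}

Call a topology \emph{admissible} for the node if $(L,\Delta)$ is controllable and (ii) holds.

\begin{corollary}\label{obs}
Let $(A,C)$ be observable and $B\ne0$. Some $H$ makes \eqref{model} controllable if and only if the topology is admissible, and then almost every $H$ does.
\end{corollary}

\begin{proof}
Here $G\not\equiv0$ and $f_s=0$, so (iii) follows from \eqref{dims}. Condition (iv$'$) is trivial if $z=0$. If $z>0$, it reads $r_s\ge\mu_s$, which holds because (ii) gives $U_s\cap V_s=0$.
\end{proof}

\begin{corollary}
Let $(A,C)$ be observable and $B\ne0$, and fix a digraph and its drivers. Edge weights and an inner coupling that give a controllable network exist if and only if every node is reachable from a driver and the digraph has
\begin{enumerate}
\item[(a)] a matching that matches every undriven node, when $(A,B)$ is controllable;
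\item[(b)] a perfect matching, when $(A,B)$ is uncontrollable.
\end{enumerate}
\end{corollary}

\begin{proof}
Here a matching is a set of edges with distinct tails and distinct heads, and it matches its heads. Reachability and (a) characterize generic controllability of $(L,\Delta)$ \cite{Lin,Liu}. The determinant of $L$ is a nonzero polynomial in the weights exactly when (b) holds. Apply Corollary \ref{obs}.
\end{proof}

For unobservable nodes and several drivers, Theorem \ref{one} leaves a gap between (iv) and (iv$'$). \emph{Symbolic determinant identity testing} asks whether given square integer matrices have a nonsingular linear combination. A deterministic polynomial-time algorithm for it would imply circuit lower bounds \cite{KI}. It was used in \cite{ZZ} as a hardness benchmark for systems with arbitrary parameter dependence. The next result shows that it already arises when the only unknown is $H$.

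\begin{theorem}\label{hard}
Symbolic determinant identity testing reduces in polynomial time to deciding, for rational $(A,B,C,L,\Delta)$, whether some $H$ makes \eqref{model} controllable.
\end{theorem}

\begin{proof}
Let $M_1,\dots,M_k$ be $\ell\times\ell$ matrices. For a polynomial $b=\sum b_jt^j$ of degree at most $k$, put $M(b)=\sum_{j\ge1}b_jM_j$. Identify $\CC^N$ with the pairs $(u(t),v(t))$ of $\ell$-vectors over $\CC[t]/(t^{2k+1})$, and let $\Lambda$ be multiplication by $t$. Let $\mathcal Y$ consist of the pairs of degree at most $k$ whose coefficients satisfy $v_0+\sum_{j\ge1}M_ju_j=0$. Extend a rational basis of $\mathcal Y$ to a rational basis of $\CC^N$, and choose the drivers so that $\ker\Delta=\mathcal Y$. Every eigenvector of $\Lambda$ has degree $2k$, so $(L,\Delta)$ is controllable.

Let $A$ be the upper nilpotent Jordan block of size $n=k+1$, let $C$ consist of its first $k$ rows, and let $B=[e_n,e_1]$, where the $e_i$ are unit vectors. Then $CB\ne0$, and the products $HC$ are exactly the matrices $-TA$ with $T$ square. Put $w_0=e_n^T$. At $s=0$, the first equation in \eqref{pbh} says that $X-\Lambda XT=xw_0$ for some $x\in\CC^N$. Hence $X=\sum_j\Lambda^jx\,w_0T^j$ and
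\[
XB=[\,ax',\ bx'\,],\qquad (a,b)=w_0\operatorname{adj}(I-tT)B,\qquad x'=x/\det(I-tT).
\]
The polynomials $a,b$ have degree at most $k$, with $a(0)=1$ and $b(0)=0$.

If every combination of the $M_j$ is singular, choose $u\ne0$ with $M(b)u=0$. The constant pair $x'=(u,-M(a)u)$ has $ax',bx'\in\mathcal Y$. So no $H$ passes at $0$.

Otherwise, choose $b$ of degree exactly $k$ with $b(0)=0$ and $M(b)$ nonsingular. Extend $w_0$ to a basis with $w_jB=(0,b_j)$ for $1\le j\le k$, and set $w_jT=w_{j+1}$ for $j<k$ and $w_kT=0$. This realizes the pair $(1,b)$. If $x',bx'\in\mathcal Y$, comparing degrees shows that $x'$ is a constant pair $(u,v)$. Then $v=0$ and $M(b)u=0$, so $x'=0$. By Lemma \ref{reduce}, almost every real $H$ gives controllability.

To obtain a zero diagonal, replace $L$ by $\left[\begin{smallmatrix}0&L\\L&0\end{smallmatrix}\right]$ and $\Delta$ by $\diag(\Delta,\Delta)$. The new network is equivalent to the direct sum of the old networks with couplings $H$ and $-H$, so the answer is unchanged.
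\end{proof}

\subsection{One coupling for all topologies}

The exceptional couplings in Corollary \ref{obs} depend on the topology. Call a real $H$ \emph{universal} if it makes \eqref{model} controllable for every admissible topology of every size.

\begin{theorem}\label{universal}
A node has a universal coupling if and only if $(A,C)$ is observable and $\rho\ge\mu$. In that case it has one of rank $\mu$, and none of smaller rank.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $H$ be universal and put $\chi(s,\lambda)=\det(sI-A-\lambda HC)$. Suppose that $\chi(s_0,\cdot)\equiv0$ for some $s_0$. The unit-weight cycle with one driver is admissible and its matrix $L$ is diagonalizable, so $s_0I-\Phi$ has nullity at least $N$. For $N>p$ this contradicts controllability. Thus no $\chi(s_0,\cdot)$ vanishes identically, and in particular $(A,C)$ is observable.

Choose $s_0$ with $\mu_{s_0}=\mu$. The nonzero polynomial $\chi(s_0,\lambda)$ is divisible by $\lambda^\mu$, so $\deg_\lambda\chi\ge\mu$. Consequently, for some $s\notin\sigma(A)$, the matrix $\Gamma$ in \eqref{gamma} has at least $\mu$ nonzero eigenvalues, counted with multiplicity. This shows that $\rank H\ge\mu$. It also shows that $\Gamma$ acts invertibly on a space $E$ of row vectors with $\dim E\ge\mu$. Let $T$ be the inverse of this action.

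Suppose that $\rho<\mu$. Then some nonzero $y\in E$ has $yG(s)=0$. Multiply the characteristic polynomial of $T$ by its complex conjugate and by a suitable real factor $\lambda^2+a\lambda+1$. This gives a real polynomial
\[
\psi(\lambda)=\lambda^N+\sum_{j=2}^N\psi_j\lambda^{N-j},\qquad \psi_N\ne0,\qquad\psi(T)=0.
\]
Set $\beta_{i+1,i}=1$ and $\beta_{1j}=-\psi_j$ for $j\ge2$, let the other weights be zero, and drive node 1 only. This topology is admissible, and $L$ has characteristic polynomial $\psi$. There is therefore a linear map $\phi:\CC^N\to E$ with $\phi(L^je_1)=yT^j$ for all $j\ge0$. The matrix $Y$ with rows $\phi(e_i)$ satisfies $\Lambda Y=YT$ and has first row $y$. It is a nonzero solution of \eqref{gamma}, a contradiction.

\emph{Sufficiency.} For almost every $F\in\R^{\mu\times q}$, the pair $(A,FC)$ is observable and $FG$ has normal rank $\mu$. A universal coupling $H$ for $(A,B,FC)$ gives the universal coupling $HF$ for $(A,B,C)$, of rank at most $\mu$. We may therefore assume $q=\rho=\mu$. Then $U_s=0$ for all but finitely many $s$.

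The sum of the spaces $U_s$ is direct. Indeed, $w\in U_s$ satisfies $w(tI-A)=(t-s)w+\pi_s(w)C$ and $wB=0$, so
\[
w(tI-A)^{-1}B=-\frac{\pi_s(w)}{t-s}\,G(t).
\]
Suppose that $\sum_sw_s=0$ with $w_s\in U_s$. Since $G$ has full normal row rank, $\sum_s\pi_s(w_s)/(t-s)\equiv0$. Hence each $w_s$ lies in $V_s$. Eigenspaces for distinct eigenvalues are independent, so every $w_s$ is zero.

Choose complements $U_s=(U_s\cap V_s)\oplus Z_s$ with $Z_{\bar s}=\overline{Z_s}$, and put $Z=\bigoplus_sZ_s$. If $w\in V_s\cap Z$, then $wB=0$, so $w\in U_s\cap Z=Z_s$ and thus $w=0$. Hence, for each $s\in\sigma(A)$, some complex $H$ with $ZH=0$ maps $V_s$ isomorphically onto a complement of $\im\pi_s$. This property is the nonvanishing of a determinant. Since $Z$ is invariant under conjugation, some real $H$ with $ZH=0$ has the property for all $s\in\sigma(A)$ at once. We show that this $H$ is universal.

For every $s$, the square pencil $\pi_s-\lambda h$ on $W_s$ is regular. If $s\notin\sigma(A)$, then $\pi_s$ is invertible. If $s\in\sigma(A)$, the coefficient of $\lambda^{\mu_s}$ in its determinant is nonzero by the choice of $H$. The Weierstrass form gives $W_s=E_0\oplus E_1\oplus E_\infty$, with $(\pi_s,h)$ represented on the three summands by
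\[
(J_0,I),\qquad(J_1,I),\qquad(I,J_\infty).
\]
Here $J_0$ and $J_\infty$ are nilpotent and $J_1$ is invertible. In particular, $V_s\subseteq E_0$ and $Z_s\subseteq E_\infty$. The components of a solution of \eqref{local} satisfy
\[
X_0J_0=\Lambda X_0,\qquad X_1J_1=\Lambda X_1,\qquad X_\infty=\Lambda X_\infty J_\infty.
\]
Iterating the last equation gives $X_\infty=0$. If $(A,B)$ is controllable, then $U_s\subseteq E_\infty$, so the driver rows vanish. If $L$ is nonsingular, then also $X_0=0$, and the driver rows vanish because $U_s\subseteq E_0\oplus E_\infty$. In both cases $\Delta\Lambda^jX_i=\Delta X_iJ_i^j=0$ for $i=0,1$ and all $j\ge0$. Controllability of $(L,\Delta)$ gives $X=0$.
\end{proof}

\begin{remark}
Every observable single-output node with $B\ne0$ has $\rho=\mu=1$, whether or not it is controllable. For controllable and observable nodes, $\rho\ge\mu$ follows from the Smith--McMillan form of $G$, in agreement with \cite{Xue}. The node of Examples \ref{ex1} and \ref{ex2} has $\rho=1<\mu=2$.
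\end{remark}

\subsection{Bounds independent of the network size}

Under norm bounds on the topology, the rank condition disappears and the conclusion becomes quantitative.

\begin{theorem}\label{margin}
Let $(A,C)$ be observable, $B\ne0$ and $R\ge1$. There are a real $H$ and constants $c_1,c_2>0$, depending only on the node and on $R$, such that
\[
c_1\,d(L,\Delta)\le d(\Phi,\Psi)\le c_2\,d(L,\Delta)
\]
for every topology, of any size, with $\|L\|\le R$ and, if $(A,B)$ is uncontrollable, $\|L^{-1}\|\le R$.
\end{theorem}

The coupling comes from the next lemma. Let $\Omega$ be the disc $|\lambda|\le R$ if $(A,B)$ is controllable, and the annulus $R^{-1}\le|\lambda|\le R$ otherwise. Keep the notation $\chi(s,\lambda)=\det(sI-A-\lambda HC)$. The scaling in the proof is adapted from Lidskii's perturbation theory for Jordan blocks \cite{Moro}.

\begin{lemma}\label{branches}
Under the hypotheses of Theorem \ref{margin}, there is a real $H$ with the following property. Near each $s_*\in\CC$ there are continuous scalars $\lambda_i(s)$ and rows $w_i(s)$, $1\le i\le\kappa$, where $\kappa\ge0$ depends on $s_*$, such that
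\begin{enumerate}
\item[(a)] $w_i(s)(sI-A-\lambda_i(s)HC)=0$;
\item[(b)] the rows $w_i(s_*)B$ are independent;
\item[(c)] $\chi(s_*,\lambda)=\psi(\lambda)\prod_i(\lambda-\lambda_i(s_*))$ for a polynomial $\psi$ with no zero in $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a Jordan basis of $A$ that is compatible with complex conjugation. For $s_0\in\sigma(A)$, denote its chains by $\xi_{i,0},\dots,\xi_{i,k_i-1}$, $1\le i\le\mu_{s_0}$, where $(A-s_0I)\xi_{i,j}=\xi_{i,j-1}$ and $\xi_{i,-1}=0$. The dual basis vector $y_i$ of $\xi_{i,k_i-1}$ is a left eigenvector. The $y_i$, taken over all $s_0$, are independent. For each $s_0$, the columns $C\xi_{j,0}$ are independent by observability. So there is an $H_0$ such that, for every $s_0$,
\[
y_iH_0C\xi_{i,0}=\theta^i,\qquad y_iH_0C\xi_{j,0}=0\quad(j\ne i),\qquad\text{where }\theta=2R^2.
\]
Taking its real part, we may assume that $H_0$ is real.

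Fix $s_0$ and put $t=s-s_0$. We solve $w(sI-A-\lambda HC)=0$ for $(t,\lambda,H)$ near $(0,0,H_0)$. Let $a_i=w\xi_{i,k_i-1}$. First multiply the equation by all basis vectors other than the $\xi_{i,0}$. At $t=\lambda=0$, the resulting equations say that $w=\sum_ia_iy_i$. Nearby, they therefore determine $w$ as a linear function of $a$ with holomorphic coefficients. Next multiply by $\hat\xi_j=\sum_lt^l\xi_{j,l}$, which satisfies $(sI-A)\hat\xi_j=t^{k_j}\xi_{j,k_j-1}$. The remaining equations become
\begin{equation}\label{small}
t^{k_j}a_j=\lambda\sum_ia_iD_{ij}(t,\lambda,H),\qquad D(0,0,H_0)=\diag(\theta^i),
\end{equation}
with $D$ holomorphic. By the same elimination, $\chi$ equals $\det(\diag(t^{k_j})-\lambda D)$ times a nonvanishing factor.

Fix $i$. In \eqref{small}, substitute $\lambda=t^{k_i}\gamma$, $a_i=1$, and $a_j=t^{\max\{k_i-k_j,0\}}\alpha_j$ for $j\ne i$. Dividing by $t^{k_i}$ gives a holomorphic system. At $t=0$ and $H=H_0$, it consists of $1=\gamma\theta^i$ and, for $j\ne i$,
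\[
\alpha_j=0\ \ (k_j<k_i),\qquad(1-\gamma\theta^j)\alpha_j=0\ \ (k_j=k_i),\qquad\gamma\theta^j\alpha_j=0\ \ (k_j>k_i).
\]
The Jacobian at the solution $\gamma=\theta^{-i}$, $\alpha=0$ is nonsingular. The implicit function theorem gives a branch $\lambda_i=t^{k_i}\gamma_i(t,H)$ with a null vector $w_i(t,H)$. Both are holomorphic, with $\gamma_i(0,H_0)=\theta^{-i}$ and $w_i(0,H_0)=y_i$.

By Corollary \ref{obs}, applied with $N=1$ and $L=\Delta=1$, the pair $(A+HC,B)$ is controllable for almost every $H$. Fix such a real $H_1$ sufficiently close to $H_0$. There are $\delta,\delta'>0$ such that, for $H=H_1$, every $s_0$ and $|t|<\delta$, the following hold.
\begin{enumerate}
\item[1)] If $t\ne0$, the $\lambda_i$ are nonzero and $|\lambda_i/\lambda_j|\notin[R^{-2},R^2]$ for $i\ne j$. For $k_i=k_j$ this follows from the choice of $\theta$. Otherwise the ratio tends to $0$ or $\infty$ as $t\to0$.
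\item[2)] The $\lambda_i$ are all the roots of $\chi(s,\cdot)$ in $|\lambda|\le\delta'$, with multiplicity. Indeed, $\chi(s_0,\cdot)$ has a zero of order exactly $\mu_{s_0}$ at the origin, and the branches are distinct for $t\ne0$.
\item[3)] If $(A,B)$ is controllable, the $w_iB$ are independent, because the $y_iB$ are.
\end{enumerate}
Choose $0<\varepsilon\le\delta'/R$ so small that, for $|\lambda|\le\varepsilon R$, every eigenvalue of $A+\lambda H_1C$ is at distance less than $\delta$ from $\sigma(A)$. The pair $(A+\lambda H_1C,B)$ is uncontrollable for only finitely many $\lambda$, so we may also require it to be controllable for $0<|\lambda|\le\varepsilon R$. Put $H=\varepsilon H_1$, whose branches are $\lambda_i/\varepsilon$.

If $\chi(s_*,\cdot)$ has no zero in $\Omega$, take $\kappa=0$. Otherwise $|s_*-s_0|<\delta$ for some $s_0\in\sigma(A)$. If $(A,B)$ is controllable, take all branches at $s_0$ and use 2) and 3). If it is not, then $0\notin\Omega$, so 1) and 2) show that exactly one branch has its value at $s_*$ in $\Omega$. Take that branch. Its null vector satisfies (b) by the last requirement on $\varepsilon$.
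\end{proof}

\begin{proof}[Proof of Theorem \ref{margin}]
Write $K=HC$. Let $\lambda$ and the unit row $x^T$ attain $d(L,\Delta)$, and let $w$ be a unit row with $w(A+\lambda K)=sw$. For $X=xw$, the residuals of \eqref{pbh} are $(\lambda I-\Lambda)x\,wK$ and $\Delta x\,wB$. Hence, for every coupling,
\begin{equation}\label{upper}
d(\Phi,\Psi)\le\max\{\|K\|,\|B\|\}\,d(L,\Delta).
\end{equation}

For the lower bound, take $H$ from Lemma \ref{branches} and put
\[
\eta=\|X(sI-A)-\Lambda XK\|+\|\Delta XB\|.
\]
We must show that $d(L,\Delta)\|X\|\le c\eta$ for all $s$ and $X$, where $c$ denotes constants independent of the topology. Note that $d(L,\Delta)\le1$. For $|s|\ge\|A\|+R\|K\|+1$ we have $\eta\ge\|X\|$. By compactness, it suffices to prove the bound for $s$ near a fixed $s_*$.

The $w_i(s_*)$ are independent by (b). So are the $w_i(s_*)K$, because $w_i(s_*I-A-\lambda K)=(\lambda_i-\lambda)w_iK$ at $s_*$, and the pencil is regular by (c). Complete the rows $w_i(s)$ and the rows $w_i(s)K$ by constant rows to matrices $S(s)$ and $S'(s)$ that are invertible near $s_*$. Then
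\[
S(sI-A-\lambda K)S'^{-1}=
\begin{bmatrix}\diag(\lambda_i(s)-\lambda)&0\\ *&P(s)-\lambda Q(s)\end{bmatrix}.
\]
By (c), the pencil $P(s_*)-\lambda Q(s_*)$ is nonsingular on $\Omega$. Bring it to triangular form. Each diagonal entry $a-\lambda b$ satisfies $|a|>R|b|$ or, in the annulus case only, $|a|<|b|/R$. Accordingly, $aI-b\Lambda$ is bounded below by $|a|-R|b|$ or by $|b|/R-|a|$. Back substitution gives
\[
\|X'\|\le c\,\|X'P(s)-\Lambda X'Q(s)\|
\]
for all $X'$ at $s=s_*$. Since $\|\Lambda\|\le R$, the bound persists on a neighbourhood of $s_*$ that does not depend on the topology.

Write $X=[x_1,\dots,x_\kappa,X']S(s)$. The second block column gives $\|X'\|\le c\eta$. The first then gives $\|(\lambda_i(s)I-\Lambda)x_i\|\le c\eta$. Independence of the $w_i(s)B$ gives $\|\Delta x_i\|\le c\eta$. Hence $d(L,\Delta)\|x_i\|\le c\eta$ for each $i$, and the bound follows.
\end{proof}

Let $\mathcal E(\Phi,\Psi)\in(0,\infty]$ be the reciprocal of the least eigenvalue of $\int_0^1e^{t\Phi}\Psi\Psi^Te^{t\Phi^T}dt$. This is the worst-case energy needed to reach a unit state from the origin in unit time.

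\begin{corollary}
Let $(A,C)$ be observable and $B\ne0$, and let $\mathcal F$ be a family of topologies on which $\|L\|$ is bounded. Some $H$ makes $\mathcal E(\Phi,\Psi)$ bounded on $\mathcal F$ if and only if $\mathcal E(L,\Delta)$ is bounded on $\mathcal F$ and either $(A,B)$ is controllable or the matrices $L$ have uniformly bounded inverses.
\end{corollary}

\begin{proof}
On a norm-bounded family of pairs, $\mathcal E$ is bounded if and only if $d$ is bounded away from zero. This is a form of the PBH test for bounded operators (cf.\ \cite{Takahashi}), and we include the argument. If $d(\Phi_k,\Psi_k)\to0$, the minimizing rows satisfy $\alpha_ke^{t\Phi_k}\Psi_k\to0$ uniformly on $[0,1]$, so $\mathcal E\to\infty$. Conversely, if $\mathcal E\to\infty$, equicontinuity gives unit rows with this property. Pass to the Banach spaces of bounded sequences of rows modulo null sequences. There, the classes annihilated by all $(\Phi_k^j\Psi_k)_k$, $j\ge0$, form a nonzero closed subspace invariant under $(\Phi_k)_k$. A bounded operator on a nonzero complex Banach space has an approximate eigenvalue, and this gives $\inf_kd(\Phi_k,\Psi_k)=0$.

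Sufficiency now follows from Theorem \ref{margin}, and the necessity of the first condition from \eqref{upper}. If $(A,B)$ is uncontrollable, take $X=xw$ with $w$ a unit vector in some $U_s\cap V_s$. This gives $d(\Phi,\Psi)\le\|HC\|\,\|\Lambda x\|$ for every unit $x$, which proves the necessity of the second condition.
\end{proof}

\subsection{Chains and cycles}

A directed chain driven at its first node has $z=1$, and a directed cycle has $z=0$. Theorem \ref{one} therefore settles both cases for arbitrary nodes.

\begin{corollary}
Suppose that $G\not\equiv0$ and that only node 1 is driven. A directed cycle of $N$ nodes can be made controllable by a choice of $H$ if and only if, for all $s\in\sigma(A)$,
\[
q\ge\mu_s+(N-2)f_s\qquad\text{and}\qquad r_s\ge Nf_s.
\]
A directed chain starting at node 1 can be made controllable if and only if $(A,B)$ is controllable and, for all $s\in\sigma(A)$, the first inequality holds and $r_s\ge(N-1)f_s+\mu_s$.
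\end{corollary}

\begin{remark}
The arXiv version of \cite{Wang} exhibits a controllable chain of two unobservable nodes and a controllable cycle of three. At the unobservable eigenvalue, $(q,\mu_s,f_s,r_s)$ equals $(1,1,1,2)$ and $(2,1,1,3)$, respectively. Both examples are thus extremal: with one driver, no coupling allows a longer chain or cycle, respectively.
\end{remark}

There are only countably many unit-weight cycles. By Corollary \ref{obs}, for an observable node with $B\ne0$, almost every $H$ makes all of them controllable from every nonempty set of drivers. For a prescribed $H$, even a much denser placement of drivers cannot be certified.

\begin{theorem}\label{undec}
No algorithm decides, given integer matrices $A,B,H$ and $C=I$ with $(A,B)$ and $(A,H)$ controllable, whether \eqref{model} is controllable on every unit-weight directed cycle in which no two consecutive nodes are undriven.
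\end{theorem}

\begin{proof}
We first construct a node from integer $r\times p$ matrices $Q_0,\dots,Q_e$ with $\rank Q_0=r$ and $e\ge1$. On the pairs $(f,g)$ of polynomials in $t$ with $\deg f\le e$ and $\deg g<e$, define
\[
A_0(f,g)=(g,f'),\qquad H_0(f,g)=(-tg,\ ef-tf').
\]
For any $\lambda$, the vectors $\phi_j=(t^j(1-\lambda t)^{e-j},0)$ and $\gamma_j=(0,t^j(1-\lambda t)^{e-1-j})$ form a basis. The map $A_0+\lambda H_0$ sends $\gamma_j$ to $\phi_j$ and $\phi_j$ to $j\gamma_{j-1}$, so it is nilpotent. Use the monomial basis, and set $A=I_r\otimes A_0$ and $H=I_r\otimes H_0$. Then $\Phi$ is nilpotent for every $L$, and only $s=0$ matters in \eqref{pbh}.

Let $F_j,E_j\in\CC^{N\times r}$ collect the columns of $X$ belonging to $(t^j,0)$ and $(0,t^j)$. The first equation in \eqref{pbh} reads
\[
F_j=\Lambda F_{j+1}\quad(0\le j<e),\qquad jE_{j-1}+(e-j)\Lambda E_j=0\quad(0\le j\le e).
\]
Its solutions are $E_j=0$ and $F_j=\Lambda^{e-j}Z$, with $Z$ arbitrary. Define $B$ by $XB=\sum_jF_{e-j}Q_j$. Left null vectors of $A$ are supported on the coordinates of $(t^e,0)$, so the PBH test shows that $(A,B)$ and $(A,H)$ are controllable. On a unit-weight cycle, the network is uncontrollable exactly when some nonzero $Z$, with rows $Z(i)$ indexed modulo $N$, satisfies
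\begin{equation}\label{rule}
\sum_{j=0}^eZ(i+j)Q_j=0\qquad\text{at every driver }i.
\end{equation}

By Paterson's encoding of Post's correspondence problem \cite{Paterson}, the following question is undecidable. Given nonsingular integer $3\times3$ matrices $M_1,\dots,M_k$, a nonzero integer row $v$ and a nonzero integer column $u$, is $vMu=0$ for some possibly empty product $M$ of the $M_j$?

Let $Z(i)=(z_0(i),\dots,z_{k+1}(i))$. Here $z_0(i)$ is a scalar, $z_1(i),\dots,z_k(i)$ are rows of length three, and $z_{k+1}(i)$ ranges over the rows annihilating $u$, written in an integer basis. Put $\ell=3k+8$ and
\[
P_j=\{0,3j+3\}\cup\{3a+2:0\le a\le k+1,\ a\ne j\},\qquad 0\le j\le k+1.
\]
Choose $Q_0,\dots,Q_e$ so that \eqref{rule} imposes, at each driver $i$, the equations $z_j(i+a)=0$ for all $j$ and $a\in P_j$, together with
\begin{equation}\label{flow}
z_0(i')v+2\sum_{j=1}^kz_j(i')M_j=\sum_{j=1}^{k+1}z_j(i'+\ell),\qquad i'=i,\ i+1.
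\end{equation}
Since $0\in P_j$ for all $j$, the matrix $Q_0$ has full row rank.

Suppose that no two consecutive nodes are undriven and that $Z\ne0$ is a solution. Then \eqref{flow} holds for every $i'$. If $z_j(i)\ne0$, all nodes of $i-P_j$ are undriven. For $j\ne j'$, the set $P_j\cup P_{j'}$ contains both $3j+2$ and $3j+3$. So at most one $z_j(i)$ is nonzero, and we call that $j$ the type of $i$. By \eqref{flow}, $i$ has a type in $\{0,\dots,k\}$ if and only if $i+\ell$ has a type in $\{1,\dots,k+1\}$.

Follow a node that has a type in steps of $\pm\ell$. If its whole orbit had types in $\{1,\dots,k\}$, then $I-2^aM$ would be singular for some $a\ge1$ and some integer matrix $M$. This is impossible, since its determinant is odd. Hence the orbit contains a string of types $0,j_1,\dots,j_a,k+1$ with $1\le j_1,\dots,j_a\le k$. Then \eqref{flow} gives $vM_{j_1}\cdots M_{j_a}u=0$.

Conversely, given such a product, take $N=(a+2)\ell$. Assign the types $0,j_1,\dots,j_a,k+1$ to the nodes $0,\ell,\dots,(a+1)\ell$. Leave undriven exactly the sets $i-P_j$, where $i$ has type $j$. No two consecutive nodes are undriven. Starting from $z_0(0)=1$, equation \eqref{flow} defines a nonzero solution of \eqref{rule}. An algorithm as in the statement would therefore decide the matrix problem.
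\end{proof}

\section{Conclusions}

Observable nodes with a nonzero input matrix can be assembled into a controllable network exactly when the topology is controllable and, for uncontrollable nodes, the adjacency matrix is nonsingular. One coupling serves all these topologies exactly when $\rho\ge\mu$. Under the norm bounds of Theorem \ref{margin} no rank condition is needed, and the network inherits the controllability margin of its topology up to constants independent of its size. For unobservable nodes the criterion is exact with one driver, while Theorem \ref{hard} shows why the general case is difficult.

The results assume that every entry of $H$ is free. The coupling in Theorem \ref{margin} may be weak, and we have not estimated how $c_1$ depends on the node and on $R$. It also remains open which nodes have a coupling that serves all admissible undirected topologies, since the obstruction in Theorem \ref{universal} uses directed ones.

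\end{document}
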